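# Optimal Generalization Bounds for Novel Concept Learning in Context-Free Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

A parser that is taught a new concept should remain accurate, yet a single new production can lead it to decisions on which it was never trained. Dan, Bastani, and Roth (2021) bound the resulting error by $K^3n^3\epsilon+K^6n^3|R|\alpha$. Here $K$ is the sentence length, $n$ the number of nonterminals, $R$ the set of productions, $\epsilon$ the error on productions, and $\alpha$ a bound on how often the new production applies. In this paper, we prove the bound $O((n^3+n^2K)\epsilon+K^3\alpha)$ under the same assumptions, for recovering all parse trees of the sentence. Our explicit bound is attained up to a factor $1-2/n$, and every algorithm incurs at least half of that error on some instance. We then remove the assumption involving $\alpha$ for all but a bounded number of concepts. Summed over all choices of the new production in a grammar, the excess error is $O(nK\min\{n,K\})$. We show that this is optimal up to a subpolynomial factor, which we bound on both sides by the density of Ruzsa–Szemerédi graphs. Along any sequence of new productions, the excess error sums to at most $2n(K-2)$, which is asymptotically exact.

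## 1 Introduction

A grammar-based parser can acquire a concept by adding one production. The difficulty is that the rest of its grammar was learned. The new production creates constituents, these appear beside other constituents in unfamiliar combinations, and the learned model may handle those combinations incorrectly.

Dan et al. (2021) gave a guarantee in this setting. Suppose the model classifies productions with error $\epsilon$, and the new production applies at any given location with probability at most $\alpha$. Their Theorem 1 states that the augmented parser decides membership with error at most

$$K^3n^3\,(\epsilon+K^3|R|\alpha).\tag{1}$$

To our knowledge, this is the best known bound for the problem. Its coefficients are large, and it gives no information about a concept that applies often.

In this paper, we address both limitations by tracking which *pairs* of symbols are adjacent in the chart of a sentence. These pairs determine every question the parser asks the model. A new production can therefore cause extra error only by creating a new pair. Our contributions are as follows:

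- **An optimal bound.** Under the assumptions of (1), the whole parse forest is correct except with probability $M\epsilon+J\alpha$, for explicit $M\le n^3+3n^2K$ and $J\le K^3/6$. We give a matching lower bound (Theorem 1).
- **Bounds without $\alpha$.** The error is close to $M\epsilon$ for all but a bounded number of novel productions, however often they apply. This holds when the production is held out from an arbitrary grammar (Theorem 2) and when productions arrive in an arbitrary sequence (Theorem 3). Neither bound depends on the size of the vocabulary or the number of productions.
- **A connection to extremal graph theory.** We bound the worst case of the held-out problem above and below in terms of the Ruzsa–Szemerédi problem. For $n=K$, it is at least $n^{3-o(1)}$ and at most $o(n^3)$.

**Example.** Take $n=50$, $K=20$, and $|R|=1000$. Then (1) is $10^9\epsilon+8\cdot10^{15}\alpha$, whereas Theorem 1 gives $215950\,\epsilon+952\,\alpha$. If productions are added one at a time, Theorem 3 bounds the sum of all shift terms by $1800$, however many productions are added.

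## 2 Related Work

**Generalization of compositional models.** Our model, algorithm, and assumptions come from Dan et al. (2021). We reuse two of their ideas: a union bound over the productions that the parser examines, and the observation that a chart changes only if the new production applies in the old chart. They pass from sentences to a distribution over productions and back, losing a factor each way, whereas we compare the two grammars on each sentence. Dan et al. (2022) study the related problem of learned finite automata under a shift in the input distribution, with the target language fixed.

**Held-out arguments.** Bounding an average error by the number of indispensable elements is the classical leave-one-out method; see, e.g., Haussler et al. (1994). We apply it to productions, and the work lies in counting the indispensable ones. Our lower bounds for arbitrary algorithms use the standard method of indistinguishable instances.

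**Preservers and induced matchings.** A subgrammar that retains all adjacent pairs resembles a distance preserver in a graph (Coppersmith and Elkin, 2006). Bodwin (2017) bounds such preservers by discarding branching edges and splitting the rest into induced matchings. Our Lemma 3 follows the same outline for derivation trees. Lemma 4 encodes a graph in a grammar using letters that identify positions, a device also used by Lee (2002). The estimates for induced matchings are due to Ruzsa and Szemerédi (1978), building on Behrend (1946); see Alon et al. (2012) for further constructions.

## 3 Generalization Bounds

This section determines the worst-case error under the assumptions of Dan et al. (2021).

### 3.1 Problem Formulation

Fix a set $V$ of $n$ nonterminals, a start symbol $S\in V$, and a finite alphabet $\Sigma$, and let $W=V\cup\Sigma$. A *grammar* is a set of productions $A\to BD$ with $A\in V$ and $B,D\in W$. Sentences $x=\sigma_1\dots\sigma_K$, with $K\ge2$, are drawn from an arbitrary distribution $\mathcal P$ on $\Sigma^K$.

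An *item* $(A,i,j)$ is *derivable* in a grammar $G$ if $A$ derives $\sigma_i\dots\sigma_j$. Its *length* is $j-i+1$. The items $(\sigma_i,i,i)$ are always derivable, and derivable nonterminal items have length at least two. The *forest* $\mathcal F_G(x)$ is the set of derivation trees of $(S,1,K)$.

The true grammar $R$ is unknown. A novel production $\tilde r=\tilde A\to\tilde B\tilde D$ extends it to $\tilde R=R\cup\{\tilde r\}$. We write $\tilde f^*(x)=1$ if $\tilde R$ generates $x$, and $\tilde f^*(x)=0$ otherwise.

### 3.2 Grammar-Based Approach

**Model.** A learned model $\phi$ labels each production $0$ or $1$, and $R_\phi$ is the set of productions labeled $1$. The classifier $f_\phi$ runs the CYK algorithm with $R_\phi$. The pairs *exposed* by a grammar $G$ on $x$ are

$$Q_G(x)=\{(B,D): (B,i,k)\text{ and }(D,k+1,j)\text{ are derivable for some }i\le k<j\}.$$

The productions that CYK examines are exactly those in $V\times Q_G(x)$.

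**Algorithm.** The augmented model $\tilde\phi$ is defined by $R_{\tilde\phi}=R_\phi\cup\{\tilde r\}$. We bound its *forest error*

$$\operatorname{err}(\phi,R,\tilde r)=\mathbb P_{x\sim\mathcal P}\big[\mathcal F_{R_{\tilde\phi}}(x)\ne\mathcal F_{\tilde R}(x)\big].$$

This is at least the *membership error* $\mathbb P[f_{\tilde\phi}(x)\neq\tilde f^*(x)]$ that appears in (1). In lower bounds, an *augmentation algorithm* is any procedure, possibly randomized, that receives $\phi$, $\tilde r$, and $\mathcal P$ and returns a predictor of any form.

### 3.3 Theoretical Analysis

Our two coefficients are

$$M=n\big(n^2+2n(K-2)+K-1\big),\qquad
J=\begin{cases}\binom{K-1}{3}-(K-3)&K\ge7,\\[2pt] \binom{K+1}{3}&K\le6.\end{cases}$$

**Bounded error assumption.** Draw $x\sim\mathcal P$, and then draw a production uniformly from $V\times Q_R(x)$. The model $\phi$ is *$\epsilon$-correct* for $R$ if it mislabels this production with probability at most $\epsilon$. Dan et al. (2021) describe this distribution both through the chart of $R$ and through the chart of $R_\phi$. All our results hold under either convention.

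We measure the effect of the novel production by

$$\Delta(R,\tilde r)=\mathbb P_{x\sim\mathcal P}\big[Q_{\tilde R}(x)\ne Q_R(x)\big].$$

**Lemma 1.** *If $\phi$ is $\epsilon$-correct for $R$, then $\operatorname{err}(\phi,R,\tilde r)\le M\epsilon+\Delta(R,\tilde r)$.*

The proof is in Appendix A.2.

**Bounded shift assumption.** The production $\tilde r$ *applies at* $(i,k,j)$ if $(\tilde B,i,k)$ and $(\tilde D,k+1,j)$ are derivable in $R$. It is *$\alpha$-bounded* if this has probability at most $\alpha$ for all $i\le k<j$. (The original definition is printed with $i<k$, but its proof also uses $i=k$, which is the case where $\tilde B$ is a terminal.)

**Lemma 2.** *If $\tilde r$ is $\alpha$-bounded, then $\Delta(R,\tilde r)\le J\alpha$.*

The proof is in Appendix A.3.

**Main result.** Together, the two lemmas give a bound that is essentially exact.

**Theorem 1.** *(a) If $\phi$ is $\epsilon$-correct for $R$ and $\tilde r$ is $\alpha$-bounded, then*

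$$\mathbb P\big[f_{\tilde\phi}(x)\ne\tilde f^*(x)\big]\le\operatorname{err}(\phi,R,\tilde r)\le M\epsilon+J\alpha.$$

*(b) Let $n\ge4$, $K\ge7$, $|\Sigma|\ge K+4$, and $\epsilon,\alpha\in[0,1]$. On some instance satisfying the assumptions of (a), $f_{\tilde\phi}$ has membership error at least*

$$\min\{1,\ (1-2/n)M\epsilon+J\alpha\}.$$

*Every augmentation algorithm has expected membership error at least half this quantity on some such instance.*

The proof is in Appendix A.4. Since $M\le(3K-4)n^3$ and $J\le K^3/6$, part (a) implies (1) for every nonempty $R$. It divides the coefficient of $\epsilon$ by $\Omega(K^2\min\{n,K\})$ and the coefficient of $\alpha$ by at least $6K^3n^3|R|$. In particular, the coefficient of $\alpha$ no longer depends on the grammar.

## 4 Generalization without Bounded Shift

By Theorem 1(b), the assumption on $\alpha$ cannot be dropped for a single adversarial production. We now show that only a bounded number of productions can be harmful.

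### 4.1 Problem Formulation

In the *held-out* setting, $\tilde R$ is fixed and any one of its productions may be the novel concept. In the *sequential* setting, productions arrive in an arbitrary order, and the model is retrained between arrivals.

A production $r\in G$ is *critical* for $x$ if $Q_{G\setminus\{r\}}(x)\ne Q_G(x)$. Let $\kappa(n,K)$ be the largest number of critical productions, over all alphabets, grammars with $n$ nonterminals, and sentences of length $K$.

A matching in a graph is *induced* if no other edge joins two of its vertices. Let $\operatorname{rs}(n,K)$ be the largest number of edges in a bipartite graph with $n$ vertices on each side whose edges can be partitioned into at most $K$ induced matchings. Then $n\le\operatorname{rs}(n,K)\le nK$, and we write

$$\delta=\operatorname{rs}(n,K)/(nK).$$

Ruzsa and Szemerédi (1978) proved that

$$N^2e^{-O(\sqrt{\log N})}\le\operatorname{rs}(N,N)=o(N^2).\tag{2}$$

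Their result is usually stated for general graphs. Passing to a bipartite subgraph loses at most half the edges.

### 4.2 Theoretical Analysis

**Counting critical productions.** The density $\delta$ controls $\kappa$ from both sides.

**Lemma 3.** *We have $\kappa(n,K)\le\min\{M,\ n\binom K2,\ 16\sqrt\delta\,nK^2\}$.*

**Lemma 4.** *Let $n\ge4$, $K\ge8$, and $c_0=1/12000$, and let $x$ consist of $K$ distinct letters. Some grammar that does not mention $S$ has at least $c_0\,\delta\,nK^2$ productions that are critical for $x$.*

The proofs are in Appendices A.5 and A.6. To interpret these bounds, let $\mu=\min\{n,K\}$. Taking disjoint copies gives $\operatorname{rs}(n,K)\ge\lfloor n/\mu\rfloor\operatorname{rs}(\mu,\mu)$. Also, $M\le4n^2K$ when $n\le K$. So for $n\ge4$ and $K\ge8$, (2) yields

$$nK\mu\,e^{-O(\sqrt{\log\mu})}\le\kappa(n,K)\le4nK\mu.\tag{3}$$

When $K\ge n^2$, each edge can be its own matching, so $\operatorname{rs}(n,K)=n^2$ and the upper bound in (3) is tight up to a constant. When $n=\Theta(K)$, (2) gives $\delta\to0$, and hence $\kappa(n,K)=o(n^3)$.

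**From shift to error.** Any newly exposed pair can be turned into a mistake. For $\omega\subseteq(W\setminus\{S\})^2$, let

$$Z_\omega=\{S\to BD:(B,D)\in\omega\}\cup\{S\to S\sigma,\ S\to\sigma S:\sigma\in\Sigma\}.$$

**Lemma 5.** *Suppose that neither $G$ nor $\tilde r$ mentions $S$, that $\mathcal P$ is the point mass at $x$, and that $Q_{G\cup\{\tilde r\}}(x)\ne Q_G(x)$.*

*(a) For some $\phi$ that is $0$-correct for $R=G$, the membership error of $f_{\tilde\phi}$ is $1$.*

*(b) Let $\omega$ be uniformly random. The model with $R_\phi=G\cup Z_{\omega\cap Q_G(x)}$ is $0$-correct for $R=G\cup Z_\omega$. Given this model, every augmentation algorithm has expected forest error at least $1/2$.*

The proof is in Appendix A.7.

**Main results.** Neither of the next two theorems restricts how often a production applies. We write $y_+=\max\{y,0\}$.

**Theorem 2.** *(a) Let $\tilde R$ be any grammar. For each $r\in\tilde R$, let $\phi_r$ be $\epsilon$-correct for $\tilde R\setminus\{r\}$. Then*

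$$\sum_{r\in\tilde R}\big(\operatorname{err}(\phi_r,\tilde R\setminus\{r\},r)-M\epsilon\big)_+\le\kappa(n,K)\le\min\{4nK\mu,\ 16\sqrt\delta\,nK^2\}.$$

*(b) Let $n\ge4$, $K\ge8$, and $|\Sigma|\ge K$. On some instance with $\epsilon=0$, the membership errors of the augmented models sum to at least $c_0\delta nK^2$. For every augmentation algorithm, there is an instance with $\epsilon=0$ on which its expected forest errors sum to at least $c_0\delta nK^2/2$.*

The proof is in Appendix A.8. Thus, for every $\eta>0$, all but $\kappa(n,K)/\eta$ productions of any grammar can be added with error at most $M\epsilon+\eta$. A uniformly random one has expected error at most $M\epsilon+\kappa(n,K)/|\tilde R|$.

**Theorem 3.** *(a) Let $R_0$ be any grammar, and let $R_t=R_{t-1}\cup\{r_t\}$ for $t=1,\dots,T$. Let $\phi_t$ be $\epsilon$-correct for $R_{t-1}$. Then*

$$\sum_{t=1}^T\big(\operatorname{err}(\phi_t,R_{t-1},r_t)-M\epsilon\big)_+\le2n(K-2).$$

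*(b) Let $n,K\ge4$ and $|\Sigma|\ge K$. On some instance with $\epsilon=0$, the membership errors of the augmented models sum to $2(n-3)(K-2)$. For every augmentation algorithm, there is an instance with $\epsilon=0$ on which its expected forest errors sum to at least $(n-3)(K-2)$.*

The proof is in Appendix A.9.

These upper bounds are informative when $|\tilde R|$ or $T$ is large compared with the right-hand side. Their value lies in recovering the forest: the membership label of a sentence changes at most once as productions are added, whereas its forest can change at every step. For instance, let $\tilde R$ contain all productions, let $K\ge5$, and let $\tilde r$ consist of three nonterminals. Then $\tilde r$ occurs in the forest of every sentence and $\alpha=1$, so (1) is vacuous. Items of length two already expose every possible pair, so $\Delta=0$ and the forest error is at most $M\epsilon$.

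## 5 Conclusion

We have determined, up to a factor $1-2/n$, the worst-case error of adding a production to a learned parser under the assumptions of Dan et al. (2021). We have also shown that their bounded shift assumption is unnecessary for all but a bounded number of concepts. Two questions remain open. Our lower bounds use a vocabulary at least as large as the sentence length, so smaller alphabets may allow better bounds. In the held-out setting, we have located $\kappa(n,K)/(nK^2)$ only between constant multiples of $\delta$ and $\sqrt\delta$.

## A Proofs

### A.1 Preliminaries

We use three observations about a fixed sentence $x$.

**Agreement.** *If $G$ and $G'$ contain the same productions from $V\times Q_G(x)$, then every item has the same derivation trees in both. In particular, they have the same exposed pairs and the same forest.*

We induct on length. A nontrivial tree in either grammar has two shorter subtrees, which by induction are trees in both. Their labels therefore form a pair in $Q_G(x)$, so the top production belongs to both grammars.

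**Boundary facts.** For $A\in V$ and $2\le k\le K-1$, consider the statements "some derivable item labeled $A$ ends at $k$" and "some derivable item labeled $A$ starts at $k$." We call these $2n(K-2)$ statements *boundary facts*. A true fact remains true when productions are added.

*The true boundary facts determine $Q_G(x)$.* Indeed, $(B,D)$ is exposed exactly when, for some $k$, a derivable item labeled $B$ ends at $k$ and one labeled $D$ starts at $k+1$. For a terminal, this condition depends only on $x$. For a nonterminal, it is either impossible or a boundary fact.

**Size.** *We have $|V\times Q_G(x)|\le M$.* There are at most $n^2$ exposed pairs of nonterminals and $K-1$ pairs of terminals. There are at most $n(K-2)$ pairs $(B,\sigma_{k+1})$ with $B\in V$, and at most $n(K-2)$ pairs $(\sigma_{k-1},D)$ with $D\in V$.

### A.2 Proof of Lemma 1

Let $\mathcal E$ be the event that $R_\phi$ and $R$ disagree on $V\times Q_R(x)$. Applying agreement in both directions shows that $\mathcal E$ is also the event that they disagree on $V\times Q_{R_\phi}(x)$. So under either convention, given $x\in\mathcal E$, the sampled production is mislabeled with probability at least $1/M$. Hence $\mathbb P[\mathcal E]\le M\epsilon$.

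Suppose $x\notin\mathcal E$ and $Q_{\tilde R}(x)=Q_R(x)$. Then $R_\phi\cup\{\tilde r\}$ and $\tilde R$ agree on $V\times Q_{\tilde R}(x)$, so their forests coincide. A union bound finishes the proof. □

### A.3 Proof of Lemma 2

Suppose $Q_{\tilde R}(x)\ne Q_R(x)$. Then some item of length less than $K$ is derivable in $\tilde R$ but not in $R$. Take a shortest such item and any derivation of it. Both children are derivable in $R$, so the top production is $\tilde r$. Thus $\tilde r$ applies at some $(i,k,j)$ with $(i,j)\ne(1,K)$.

By a union bound, it suffices to show that at most $J$ triples are possible. There are $\binom{K+1}3$ triples in all, which settles $K\le6$. For $K\ge7$, there are three cases.

- If $\tilde B,\tilde D\in V$, then $1\le i<k<j-1\le K-1$. There are $\binom{K-1}3$ such triples, and $K-3$ of them have $(i,j)=(1,K)$. This leaves $J$.
- If exactly one of $\tilde B,\tilde D$ is a terminal, there are at most $\binom{K-1}2$ triples.
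- If both are terminals, there are at most $K-1\le\binom{K-1}2$ triples.

For $K\ge7$, we have $\binom{K-1}3\ge\frac43\binom{K-1}2$ and $\frac13\binom{K-1}2\ge K-3$. Hence $J\ge\binom{K-1}2$, which covers the last two cases. □

### A.4 Proof of Theorem 1

Part (a) follows from Lemmas 1 and 2. For part (b), take distinct nonterminals $S,U,\tilde B,\tilde D$ and distinct letters $0,a,b,d,\tau_1,\dots,\tau_K$. Let $R$ consist of

$$U\to a0\mid U0,\qquad\tilde B\to ab\mid Ub,\qquad\tilde D\to ad\mid Ud,$$

$$A\to\tau_i\tau_{i+1}\quad(A\ne\tilde B,\ 1\le i<K),\qquad U\to U\tau_j\quad(3\le j<K).$$

Let $\tilde r=S\to\tilde B\tilde D$, and let

$$R_\phi=R\cup\{S\to S0,\ S\to0S,\ S\to U\tau_K\}.$$

**Distribution.** Let $x^\circ=\tau_1\dots\tau_K$. For each of the $J$ triples in the first case of Appendix A.3, let $x_{ikj}$ have $a$ at positions $i$ and $k+1$, $b$ at position $k$, $d$ at position $j$, and $0$ elsewhere. Put

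$$M'=n\big((n-1)^2+2(n-1)(K-2)+K-1\big)\ge(1-2/n)M.$$

Give $x^\circ$ probability $w_0=\min\{1,M'\epsilon\}$, and give each $x_{ikj}$ probability $w=\min\{\alpha,(1-w_0)/J\}$. Put the remaining mass on $0^K$. Then $w_0+Jw=\min\{1,M'\epsilon+J\alpha\}$.

**Assumptions.** Over the letters $0,a,b,d$, the symbols $\tilde B$ and $\tilde D$ generate $a0^*b$ and $a0^*d$. No item labeled $\tilde B$ is derivable on $x^\circ$. Thus $\tilde r$ applies at $(i,k,j)$ only on $x_{ikj}$, and it is $\alpha$-bounded.

On $x_{ikj}$ and $0^K$, no pair exposed by $R$ or $R_\phi$ involves $S$ or $\tau_K$, so no mislabeled production is examined. On $x^\circ$, every nonterminal except $\tilde B$ derives every span of length two. Hence both grammars examine exactly $M'$ productions, of which only $S\to U\tau_K$ is mislabeled. Since $w_0/M'\le\epsilon$, the model is $\epsilon$-correct.

**Error.** In $\tilde R$, the only derivable item labeled $S$ on $x_{ikj}$ is $(S,i,j)$, and on $x^\circ$ all such items have length two. So $\tilde R$ rejects these sentences. The grammar $R_{\tilde\phi}$ accepts $x_{ikj}$ by extending $(S,i,j)$ over the surrounding zeros. It accepts $x^\circ$ using $(U,1,K-1)$. Its membership error is therefore at least $w_0+Jw$.

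**Arbitrary algorithms.** Consider a second instance with the same $\phi$, $\tilde r$, and $\mathcal P$, whose true grammar is $R_\phi$. Here $\phi$ is $0$-correct. The items labeled $\tilde B$ and $\tilde D$ are unchanged, so $\tilde r$ is still $\alpha$-bounded. An algorithm receives the same input on both instances, while the correct labels differ on a set of mass at least $w_0+Jw$. Its two expected errors thus sum to at least $w_0+Jw$. □

### A.5 Proof of Lemma 3

Fix $G$ and $x$. If a subgrammar of $G$ exposes all of $Q_G(x)$, then by monotonicity it contains every critical production. It suffices to find a small such subgrammar.

For the first two bounds, keep the top production of one derivation of each derivable nonterminal item. By induction on length, every such item stays derivable. We have kept at most $n\binom K2$ productions, all of which lie in $V\times Q_G(x)$.

For the third bound, fix an integer $L\ge1$. Call an item *long* if its length exceeds $L$, and *short* otherwise. Call an internal node of a derivation tree *light*, *mixed*, or *heavy* if it has zero, one, or two long children, respectively. The *link* of a mixed node records its production, the side of its short child, and the span of that child. For a set $\Lambda$ of links, a *$\Lambda$-tree* is a derivation tree whose links all lie in $\Lambda$. A tree for a short item has no links.

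**Choosing the subgrammar.** Choose an inclusion-minimal $\Lambda$ such that every true boundary fact is certified by an item with a $\Lambda$-tree. Choose one such item for each true fact, and call these items *roots*. There are at most $2nK$ roots.

For every nonterminal item with a $\Lambda$-tree, fix the top production and split point of one such tree. Expanding these choices recursively gives each such item a *canonical* $\Lambda$-tree. Let $\mathcal H$ be the set of nonterminal items in the canonical trees of the roots. The productions fixed for the items of $\mathcal H$ preserve all true boundary facts, and hence expose $Q_G(x)$.

A light item has length at most $2L$, so there are at most $2LnK$ light items. Within one tree, the long nodes form a subtree whose leaves have disjoint spans longer than $L$, and whose branching nodes are the heavy nodes. Each tree therefore has at most $K/L$ heavy nodes, and the number $h$ of heavy items in $\mathcal H$ satisfies $h\le2nK^2/L$. The mixed items use at most $|\Lambda|$ productions. So our subgrammar has size at most

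$$2LnK+h+|\Lambda|.\tag{4}$$

**Witnesses.** Let $\lambda\in\Lambda$. By minimality, some root has no $(\Lambda\setminus\{\lambda\})$-tree. In its canonical tree, take a lowest node whose item has no such tree. Both children have such trees, so this node is mixed and has link $\lambda$. Call its item the *witness* of $\lambda$. Each item has one fixed top step, so distinct links have distinct witnesses.

**Discarding shared children.** Form a directed graph on the long items of $\mathcal H$, with an arc from each item to each of its long canonical children. If it has $v$ vertices, then it has at most $v+h$ arcs. Every vertex other than a root has an incoming arc. Keep exactly one incoming arc at each vertex that has one. This discards at most $h+2nK$ arcs.

Each witness is long and has exactly one outgoing arc. Call a link *kept* if the arc of its witness is kept. At most $h+2nK$ links are not kept.

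**Induced matchings.** Group the kept links by the side and span of the short child. There are at most $2KL$ groups. Consider a group whose short child is on the right with span $[k+1,j]$; the other side is symmetric.

A link in this group has a production $A\to BD$ and a witness $(A,i,j)$, whose long child is $(B,i,k)$. Represent it by an edge $AB$ of color $i$ in a bipartite graph on two copies of $V$. We claim the following.

> If $\lambda$ has edge $AB$ and color $i$, and another link $\lambda'$ of the group has edge $AB'$, then $(B',i,k)$ has no $\Lambda$-tree.

Such a tree could not use $\lambda$, since it covers no position beyond $k$. The short child of $\lambda'$ is derivable by a tree without links. Joining these two trees with the production of $\lambda'$ would give a $(\Lambda\setminus\{\lambda\})$-tree for the witness of $\lambda$, a contradiction.

Taking $B'=B$ in the claim shows that there are no parallel edges. Now let $AB$ and $A'B'$ be two edges of color $i$. We have $A\ne A'$ because their witnesses differ, and $B\ne B'$ because only one arc into $(B,i,k)$ is kept. Both $(B,i,k)$ and $(B',i,k)$ have $\Lambda$-trees, so the claim excludes the edges $AB'$ and $A'B$. Each color class is therefore an induced matching, and the group has at most $\operatorname{rs}(n,K)$ links.

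It follows that $|\Lambda|\le h+2nK+2KL\operatorname{rs}(n,K)$. Since $n\le\operatorname{rs}(n,K)$, the quantity (4) is at most

$$\frac{4nK^2}{L}+6KL\operatorname{rs}(n,K)=nK^2\Big(\frac4L+6L\delta\Big).$$

Choosing $L=\lceil\delta^{-1/2}\rceil\le2\delta^{-1/2}$ gives $16\sqrt\delta\,nK^2$. □

### A.6 Proof of Lemma 4

**The graph.** Let $n'=\lfloor(n-1)/3\rfloor\ge n/6$, let $t_0=\lfloor K/8\rfloor\ge K/15$, and let $q=\lfloor K/4\rfloor$. Take a graph attaining $\operatorname{rs}(n,K)$. Divide each side into $6$ parts of size at most $n'$, and divide the matchings into $15$ groups of size at most $t_0$. Some choice of one part on each side and one group retains $E\ge\operatorname{rs}(n,K)/540$ edges. The restricted matchings remain induced.

Let $m=\lceil E/(2t_0)\rceil$. Cut each matching into pieces of exactly $m$ edges, deleting at most $m-1<E/(2t_0)$ leftover edges from each. We obtain a graph partitioned into $t$ induced matchings of size $m$, where

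$$tm\ge E/2,\qquad 1\le t\le2t_0\le q.$$

Index the matchings by $u\in\mathbb Z_t$, and write the edges of matching $u$ as $X_{u,z}Y_{u,z}$ for $z\in\{1,\dots,m\}$. A vertex may have several such names. Since each matching is induced,

$$X_{u,z'}\text{ is adjacent to }Y_{u,z}\iff z'=z.\tag{5}$$

**The grammar.** The nonterminals are the vertices of the graph and a symbol $F_X$ for each vertex $X$ on the first side. There are at most $3n'\le n-1$ of them, so $S$ is not needed. Let $u(j)=\lfloor j/2\rfloor\bmod t$, and call $c\in\{q+1,\dots,q+t\}$ a *center*. Note that $2c\le K$. For all $u$, $z$, and $X$, include the productions

$$\begin{aligned}
&\text{start:}&X_{u(c+1),z}&\to\sigma_c\,\sigma_{c+1}&&(c\text{ a center}),\\
&\text{guess:}&Y_{u,z}&\to\sigma_i\,X_{u,z}&&(2\le i\le K),\\
&\text{check:}&X_{u(j),z}&\to Y_{u(j-1),z}\,\sigma_j&&(2\le j\le K),\\
&\text{finish:}&F_X&\to\sigma_1\,X.
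\end{aligned}$$

A derivation grows outward from a center. A step to the left may follow any edge of the graph. The next step to the right checks that this edge belongs to the matching determined by the right endpoint.

**Its derivations.** We claim that the derivable items labeled by vertices on the first side are exactly

$$I(c,z,i)=(X_{u(j),z},\,i,\,j),\qquad j=2c+1-i,\quad2\le i\le c,$$

where $c$ is a center, and that each has a unique derivation tree.

These items are derivable. The item $I(c,z,c)$ comes from a start production, and $I(c,z,i)$ comes from $I(c,z,i+1)$ by a guess along the edge indexed by $(u(j-1),z)$, followed by a check.

For the converse and for uniqueness, we induct on length. An item of length two must use a start production. A longer item $(X,i,j)$ must use a check with the letter $\sigma_j$. Hence $X=X_{u(j),z}$ for a unique $z$, and its left child is $(Y_{u(j-1),z},i,j-1)$. That child must use a guess. So $i\ge2$, and the guess is applied to an item $(X',i+1,j-1)$ with $X'$ adjacent to $Y_{u(j-1),z}$. By induction, this item is $I(c,z',i+1)$ for some $c$ and $z'$, and so $X'=X_{u(j-1),z'}$. Now (5) forces $z'=z$, which proves the claim.

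**Critical productions.** Fix $c$ and $z$, and let $X$ be the label of $I(c,z,2)$, which ends at position $2c-1$. The pair $(F_X,\sigma_{2c})$ is exposed. Since the letters are distinct, the only way to expose it is to apply a finish production to $I(c,z,2)$. Every production in the unique tree of that item is therefore critical.

For each $2\le i\le q$, this tree contains the guess with letter $\sigma_i$ along the edge indexed by

$$(u(2c-i),z)=\big((c-\lceil i/2\rceil)\bmod t,\ z\big).$$

As $c$ and $z$ vary, this runs through all $tm$ edges. Since $q-1\ge K/11$, the number of critical productions is at least

$$(q-1)\,tm\ge\frac K{11}\cdot\frac{\operatorname{rs}(n,K)}{1080}\ge c_0\,\delta\,nK^2.\qquad\square$$

### A.7 Proof of Lemma 5

Fix $(B,D)\in Q_{G\cup\{\tilde r\}}(x)\setminus Q_G(x)$. For every $\omega$, adding $Z_\omega$ to $G$ or to $G\cup\{\tilde r\}$ changes only the items labeled $S$. Moreover, any derivable item labeled $S$ can then be extended, one letter at a time, to a parse of $x$. Thus

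$$S\to BD\text{ occurs in }\mathcal F_{G\cup\{\tilde r\}\cup Z_\omega}(x)\iff(B,D)\in\omega.\tag{6}$$

For (a), let $R_\phi=G\cup Z_\omega$ with $\omega=(W\setminus\{S\})^2\setminus Q_G(x)$. This grammar agrees with $G$ on $V\times Q_G(x)$, so $\phi$ is $0$-correct under both conventions. By (6), $f_{\tilde\phi}(x)=1$. The grammar $G\cup\{\tilde r\}$ rejects $x$, because it does not mention $S$.

For (b), the pairs exposed by $R$ that avoid $S$ are exactly those in $Q_G(x)$. The grammars $R_\phi$ and $R$ differ only on productions whose right sides lie in $\omega\setminus Q_G(x)$, so $\phi$ is $0$-correct. By (6), the correct forest determines whether $(B,D)\in\omega$. This is a fair bit independent of the algorithm's input, so the algorithm returns the correct forest with probability at most $1/2$. □

### A.8 Proof of Theorem 2

By Lemma 1, the sum in (a) is at most

$$\sum_{r\in\tilde R}\Delta(\tilde R\setminus\{r\},r)=\mathbb E_{x\sim\mathcal P}\big|\{r\in\tilde R:r\text{ is critical for }x\}\big|\le\kappa(n,K).$$

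The bound on $\kappa(n,K)$ follows from Lemma 3, using $M\le4n^2K$ when $n\le K$ and $n\binom K2$ otherwise.

For (b), take $G$ and $x$ from Lemma 4, and let $\mathcal P$ be the point mass at $x$. First let $\tilde R=G$. For each critical $r$, obtain $\phi_r$ by applying Lemma 5(a) to $G\setminus\{r\}$ and $r$. Use exact models for the other productions. Each critical production then contributes membership error $1$.

For an arbitrary algorithm, let $\tilde R=G\cup Z_\omega$ with a single uniformly random $\omega$, and use the models of Lemma 5(b) instead. Each critical production of $G$ contributes expected forest error at least $1/2$. By averaging, some fixed $\omega$ gives the stated sum. □

### A.9 Proof of Theorem 3

Fix $x$. Whenever $Q_{R_t}(x)\ne Q_{R_{t-1}}(x)$, some boundary fact becomes true, and it stays true afterward. This happens for at most $2n(K-2)$ values of $t$. Taking expectations gives $\sum_t\Delta(R_{t-1},r_t)\le2n(K-2)$, and Lemma 1 gives (a).

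For (b), let $\mathcal P$ be the point mass at a sentence $x$ with distinct letters. Choose distinct nonterminals $U,U'\ne S$, and let $G_0$ consist of

$$U\to\sigma_1\sigma_2,\qquad U\to U\sigma_k,\qquad U'\to\sigma_{K-1}\sigma_K,\qquad U'\to\sigma_kU'\qquad(1\le k\le K).$$

Then $U$ derives exactly the prefixes of $x$ of length at least two, and $U'$ the corresponding suffixes. For each $A\notin\{S,U,U'\}$, add the following productions one at a time:

$$A\to\sigma_1\sigma_2,\quad A\to U\sigma_k\ \ (3\le k\le K-1),\quad A\to\sigma_{K-1}\sigma_K,\quad A\to\sigma_kU'\ \ (2\le k\le K-2).$$

This gives grammars $G_0\subset\dots\subset G_T$ with $T=2(n-3)(K-2)$, none of which mentions $S$. Each step makes exactly one new item derivable, either $(A,1,k)$ or $(A,k,K)$ with $2\le k\le K-1$. It thereby exposes a new pair, either $(A,\sigma_{k+1})$ or $(\sigma_{k-1},A)$.

With $R_t=G_t$, Lemma 5(a) gives membership error $1$ at every step. With $R_t=G_t\cup Z_\omega$ for a single uniformly random $\omega$, Lemma 5(b) gives expected forest error at least $1/2$ at every step, for any algorithm. Averaging over $\omega$ completes the proof. □
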